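# A short proof that robust weighted completion time scheduling is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of the worst-case weighted sum of completion times on a single machine, when at most $\Gamma$ processing times may deviate from their nominal values. Bougeret, Pessoa and Poss proved that this problem is $\mathcal{NP}$-hard in the weak sense for $\Gamma=1$, and in the strong sense when $\Gamma$ is part of the input. We give a simpler reduction, with two types of jobs and no structural result on optimal schedules. It yields both statements at once, because it proves strong $\mathcal{NP}$-hardness already for $\Gamma=1$. A short padding argument extends the result to every fixed $\Gamma\ge 1$.

**Keywords** computational complexity, robust optimization, scheduling

## 1 Introduction

Ordering a set $\mathcal J$ of jobs on one machine so as to minimize $\sum_j w_jC_j$, where $w_j$ is the weight of job $j$ and $C_j$ its completion time, is among the easiest scheduling problems: it suffices to sort the jobs by non-decreasing ratio of processing time to weight [8]. In applications, however, the order must often be fixed before the processing times are known. The robust approach then evaluates a schedule $\sigma$ by its worst cost over a set of scenarios.

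A popular choice for this set is due to Bertsimas and Sim [2]. Each job has a nominal time $\bar p_j$ and a deviation $\hat p_j$, and an integer budget $\Gamma$ limits the number of jobs that deviate:

$$U^\Gamma=\Big\{p:\ p_j=\bar p_j+\delta_j\hat p_j,\ \ \delta\in\{0,1\}^{\mathcal J},\ \ \sum_j\delta_j\le\Gamma\Big\}.$$

We denote by $1|U^\Gamma|\sum w_jC_j$ the problem of minimizing

$$F(\sigma)=\max_{p\in U^\Gamma}\sum_{j\in\mathcal J} w_jC_j(\sigma,p).$$

Its decision version asks whether $F(\sigma)\le K$ for some $\sigma$, where $K$ is a given integer.

This problem was studied by Tadayon and Smith [9], and exact formulations were compared in [1]. Its hardness was established by Bougeret, Pessoa and Poss [4, Theorem 3 and Corollary 1], who reduced $k$-PARTITION with $N$ subsets to instances with $\Gamma=N-1$. This gives weak $\mathcal{NP}$-hardness for $\Gamma=1$ and strong $\mathcal{NP}$-hardness for unbounded $\Gamma$, and it is the result that we reprove here. The approximation algorithms of [4] for the makespan have since been improved in [3], and we do not consider them.

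The proof in [4] is the only one that we know of. It restricts the optimal schedules through two exchange lemmas, builds three types of jobs, splits the cost into six terms, and finally rescales and rounds the data. We keep two of its ideas: separating jobs cut the schedule into blocks, and the deviation of a separating job is inversely proportional to the weight that should remain when it starts. Combining separating jobs with jobs whose processing times are proportional to their weights is itself a classical device, see for instance [7].

Our simplification comes from two observations. First, the separating jobs do not need one unit of budget each. A single deviation controls all of them, since the adversary picks whichever is most harmful. Second, the "tail jobs" of [4], which keep the cost of the deviations from falling below a reference level, can be dropped. The first job of any schedule plays that role, because it delays the entire weight.

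In Section 2.1 we use these observations to prove strong $\mathcal{NP}$-hardness for $\Gamma=1$, which implies both hardness results of [4]. To our knowledge, strong hardness had not been proved for any constant budget. In Section 2.2 we adapt the reduction to any prescribed $\Gamma\ge1$, including the value $N-1$ used in [4]. The only external result we rely on is the strong $\mathcal{NP}$-completeness of 3-PARTITION.

**Example for $1|U^\Gamma|\sum w_jC_j$** Take $\Gamma=1$ and four jobs of unit weight, with $\bar p=(2,2,1,1)$ and $\hat p=(16,16,32,16)$. The order $(4,1,3,2)$ has nominal cost $14$, and its worst deviation adds $64$, so $F=78$. Moving job 3 to the end raises the nominal cost to $15$ and gives $F=79$. Moving it to the second position lowers the nominal cost to $13$, but its deviation then adds $96$, so $F=109$. Job 3 is thus held in place from both sides. Our reduction does this to $N$ jobs simultaneously.

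**Notations used throughout the paper** We write $T=\sum_{j}w_j$ for the total weight. Given a schedule $\sigma$, the *residual weight* $W_j$ is the total weight of $j$ and of all jobs after it. In particular, $W_j\le T$, with equality for the first job. We also let

$$D(\sigma)=\max_{X\subseteq\mathcal J,\ |X|\le\Gamma}\ \sum_{j\in X}\hat p_jW_j .$$

## 2 Minimizing weighted sum of completion times

### 2.1 Unitary budget

We start with two elementary facts, valid for any budget. The first expresses the cost through residual weights. The second shows that a deviation can act as an upper bound on a residual weight.

**Lemma 1** *Every schedule $\sigma$ satisfies*

$$F(\sigma)=\sum_j\bar p_jW_j+D(\sigma)\qquad\text{and}\qquad 2\sum_jw_jW_j=T^2+\sum_jw_j^2 .$$

*Proof* The time $p_j$ is counted in $C_\ell$ exactly when $\ell$ equals or follows $j$. Hence $\sum_jw_jC_j=\sum_jp_jW_j$, and maximizing over $U^\Gamma$ gives the first identity. The second holds because $\sum_jw_jW_j$ contains each square $w_j^2$ once, and the product $w_jw_\ell$ once for each unordered pair of distinct jobs. $\square$

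**Lemma 2** *Let $d$ and $W$ be positive integers with $d\le T$, and let $q=\lfloor T^3/d\rfloor$. If $W\le d$, then $qW\le T^3$. If $W>d$, then $qW>T^3+T(T-1)$.*

*Proof* The first claim follows from $qd\le T^3$. For the second, we have $qd>T^3-T$ and $q\ge T^2$, so $qW\ge qd+q>T^3-T+T^2$. $\square$

We reduce from the same problem as [4].

**Definition 1** An instance of $k$-PARTITION consists of positive integers $A,a_1,\dots,a_{kN}$ with $\sum_ja_j=NA$. The question is whether the indices can be split into sets $S_1,\dots,S_N$ with $\sum_{j\in S_i}a_j=A$ for every $i$.

For $k=3$ this problem is strongly $\mathcal{NP}$-complete, even if $A/4<a_j<A/2$ for all $j$ [5, 6].

**Theorem 1** *$k$-PARTITION reduces in polynomial time to the decision version of $1|U^\Gamma|\sum w_jC_j$ with $\Gamma=1$. All numbers in the resulting instance are positive integers bounded by a polynomial in $N$ and $A$.*

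*Proof* We create the following jobs, whose total weight is $T=N(A+1)$. Each job also receives an auxiliary *target* $d_j\le T$.

| job | $w_j$ | $\bar p_j$ | $d_j$ |
|---|---|---|---|
| partition job $j=1,\dots,kN$ | $a_j$ | $2a_j$ | $T$ |
| separating job $s_i$, $i=1,\dots,N$ | $1$ | $1$ | $i(A+1)$ |

We set $\hat p_j=\lfloor T^3/d_j\rfloor$ for all jobs, and

$$K=T^3+T^2+\sum_jw_j^2-\sum_{i=1}^Nd_{s_i}.$$

All these numbers are positive integers not larger than $3T^3$.

We have $\bar p_j=2w_j$ for the partition jobs and $\bar p_j=2w_j-1$ for the separating jobs. Therefore, Lemma 1 gives, for every schedule,

$$F(\sigma)-K=\big(D(\sigma)-T^3\big)+\sum_{i=1}^N\big(d_{s_i}-W_{s_i}\big),\tag{1}$$

where $D(\sigma)=\max_j\hat p_jW_j$. We claim that $F(\sigma)\le K$ if and only if

$$W_{s_i}=d_{s_i}\quad\text{for } i=1,\dots,N.\tag{2}$$

There are two cases.

- *Some job has $W_j>d_j$.* It is a separating job, since $W_j\le T$, so (2) fails. Lemma 2 gives $D(\sigma)-T^3>T(T-1)$, while the sum in (1) is at least $-N(T-1)\ge -T(T-1)$. Hence $F(\sigma)>K$.

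- *All jobs have $W_j\le d_j$.* By Lemma 2, no product $\hat p_jW_j$ exceeds $T^3$. The first job has $W_j=T$, so its target is $T$ and its product is exactly $T^3$. Thus $D(\sigma)=T^3$, and (1) is a sum of non-negative terms $d_{s_i}-W_{s_i}$. It is at most zero exactly when (2) holds.

Finally, residual weights decrease strictly along the schedule, starting from $T=d_{s_N}$. Condition (2) therefore says that the schedule has the form

$$s_N,\ S_N,\ s_{N-1},\ S_{N-1},\ \dots,\ s_1,\ S_1,\tag{3}$$

where each $S_i$ is a block of partition jobs of total weight $A$. Such a schedule exists if and only if the answer to $k$-PARTITION is positive. $\square$

**Corollary 1** *The decision version of $1|U^\Gamma|\sum w_jC_j$ is strongly $\mathcal{NP}$-complete for $\Gamma=1$, and hence also when $\Gamma$ is part of the input.*

*Proof* The problem is in $\mathcal{NP}$, because Lemma 1 computes $F(\sigma)$ by sorting the products $\hat p_jW_j$. Hardness follows from Theorem 1 with $k=3$. $\square$

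### 2.2 General budget

Corollary 1 already contains the two hardness results of [4]. To obtain the reduction for any prescribed budget, we add jobs that absorb all but one of the deviations.

**Theorem 2** *For any integer $\Gamma\ge1$, $k$-PARTITION reduces to the decision version of $1|U^\Gamma|\sum w_jC_j$ with budget $\Gamma$, in time polynomial in the size of the instance and in $\Gamma$. All numbers produced are positive integers bounded by a polynomial in $N$, $A$ and $\Gamma$.*

*Proof* Let $g=\Gamma-1$ and $T=N(A+1)+g$. We create the partition and separating jobs as before, using this value of $T$ and the targets $d_{s_i}=i(A+1)+g$. We add $g$ *dummy jobs* with $w_j=1$, $\bar p_j=2$ and $\hat p_j=T^3$, so that $T$ is again the total weight. We define $K$ by the same formula, plus $B=T^3g(g+1)/2$. Lemma 1 now gives

$$F(\sigma)-K=\big(D(\sigma)-B-T^3\big)+\sum_{i=1}^N\big(d_{s_i}-W_{s_i}\big),\tag{4}$$

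and the last sum is still at least $-T(T-1)$.

The $r$-th dummy job from the end has residual weight at least $r$. If some dummy job precedes a non-dummy job, then the earliest dummy job has residual weight at least $g+1$, so the products $\hat p_jW_j$ of the dummy jobs add up to at least $B+T^3$. Any other job has a product of at least $T^2$. Hence $D(\sigma)\ge B+T^3+T^2$, and $F(\sigma)>K$ by (4).

Suppose now that the dummy jobs come last. Their products are each at least $T^3$ and add up to $B$. If a non-dummy job has $W_j>d_j$, then (2) fails, and Lemma 2 gives $D(\sigma)>B+T^3+T(T-1)$, so $F(\sigma)>K$. Otherwise, the largest product of a non-dummy job is $T^3$, attained by the first job. Then $D(\sigma)=B+T^3$, and (4) is at most zero exactly when (2) holds.

Thus $F(\sigma)\le K$ if and only if $\sigma$ consists of a sequence (3), with blocks of weight $A$, followed by the dummy jobs. $\square$

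Choosing $\Gamma=N-1$ (for $N\ge2$) gives Theorem 3 of [4]. Keeping $\Gamma$ constant gives our last result.

**Corollary 2** *For every fixed integer $\Gamma\ge1$, the decision version of $1|U^\Gamma|\sum w_jC_j$ is strongly $\mathcal{NP}$-complete. Unless $\mathcal P=\mathcal{NP}$, the optimization problem with this budget has neither a pseudopolynomial algorithm nor an FPTAS.*

*Proof* Apply Theorem 2 with $k=3$ to instances whose numbers are polynomially bounded. All data of the resulting instances, including $K$, are polynomially bounded, so a pseudopolynomial algorithm would solve them in polynomial time. Since costs are integers, an FPTAS run with $\epsilon=1/(2K)$ would also decide in polynomial time whether the optimum is at most $K$. $\square$
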